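# Core representations and characterization sets for the nucleolus: a gap theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a family $\mathcal T$ of coalitions of $n$ players, consider the class of all games whose core is nonempty and is described by the constraints of $\mathcal T$. We give a necessary and sufficient condition for $\mathcal T$ to be a characterization set for the nucleolus throughout this class, and show that testing it is coNP-complete. When $\mathcal T$ contains the singletons and their complements, we prove that there is a gap. Either $\mathcal T$ is a characterization set with $O(n^3)$ members, or every characterization set for the class has at least $(\sqrt{2/\pi}-o(1))\,2^n/\sqrt n$ members. In the second case an algorithm that is given the core needs as many values of the characteristic function, and two games with the same core can have nucleoli one sixth of its diameter apart. The order $n^3$ and the constants $\sqrt{2/\pi}$ and $1/6$ are best possible.

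**Key words:** Cooperative game, nucleolus, core, characterization set, lower bounds

## 1. Introduction

The nucleolus of a game can often be computed from a small family of coalitions, called a *characterization set*, or *c-set*. Granot, Granot and Zhu [1998], henceforth GGZ, proved that a c-set of polynomial size, known in advance, yields a strongly polynomial algorithm. The c-sets that they exhibit for monotone games, minimum cost spanning tree games and assignment games all describe the core. Describing the core is not enough, however, as a four-player example of Maschler, Peleg and Shapley [1979] shows. Accordingly, Corollary 2.8 of GGZ imposes two further conditions.

Several results are known in the positive direction. For games with a nonempty core, Huberman [1980] and Solymosi and Sziklai [2016] have shown that the essential and the dually essential coalitions, respectively, form c-sets. Potters and Tijs [1994] have studied when the core determines the nucleolus, in particular for convex games, and Núñez [2004] has shown that it does so among assignment games. Reijnierse and Potters [1998] proved that each single game has a c-set of at most $2n-2$ coalitions, which is known only a posteriori. Blauth, Ellerbrock, Traub and Vygen [2024] showed that this bound is tight, and proved a minimality theorem for a family of polynomial size in set covering games.

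In this paper we determine exactly when the further conditions of GGZ can be dropped, and how many coalitions may be needed when they cannot. Let $G(\mathcal T)$ be the class of games whose core is nonempty and is represented by $\mathcal T$. Put

$$k=\lfloor n/2\rfloor,\qquad \beta_n=2^{\,n-2k}\binom{2k}{k-1}\sim\sqrt{\frac{2}{\pi}}\;\frac{2^n}{\sqrt n}.$$

Our main result concerns families that contain the singletons and their complements. These are the coalitions that give stand-alone and marginal costs, and both kinds appear in the algorithm of GGZ. For such a family, *the smallest c-set for $G(\mathcal T)$ has either fewer than $(n^3+5n)/6$ members or at least $\beta_n$ members*. Thus no growth rate between cubic and $2^n/\sqrt n$ occurs. The lower bound survives if the games are monotone and subadditive, the core is known, and the coalitions are chosen adaptively. It does not exclude small c-sets for narrower classes, such as the totally balanced games in $G(\mathcal T)$.

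Section 2 introduces critical coalitions and derives the exact criterion for arbitrary families. The gap theorem is proved in Section 3. Section 4 returns to arbitrary families, bounds the size of those for which the core determines the nucleolus, and proves coNP-completeness. The examples in Section 5, which come from trees and graphs, show that the bounds are sharp and that the gap requires an assumption on $\mathcal T$.

## 2. Critical coalitions

Let $\Gamma=(N;c)$ be a cost game with $N=\{1,\dots,n\}$ and $n\ge4$. We write $e(S,x)=c(S)-x(S)$ for the excess, $e_S$ for the characteristic vector of $S$, and $C(\Gamma)$ for the core. A *coalition* will mean a nonempty proper subset of $N$, and $\mathcal P$ is the set of all coalitions. The set $N$ is always permissible and is never counted.

Let $X_0$ be either the set of preimputations or the set of imputations. Our results hold for both choices. For $\mathcal F\subseteq\mathcal P$, the nucleolus of the restricted game $\Gamma^{\mathcal F}$ consists of the points of $X_0$ that lexicographically maximize the nondecreasingly ordered excesses of the members of $\mathcal F$. The family $\mathcal F$ is a *c-set* for $\Gamma$ if this set is the nucleolus of $\Gamma$. It is a c-set for a class if it is one for every game in the class.

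Put $W=\{w\in\mathbb R^N:w(N)=0\}$, and

$$\langle\mathcal F\rangle=\operatorname{Span}\big(\{e_N\}\cup\{e_S:S\in\mathcal F\}\big),\qquad \mathcal F^\perp=\{w\in W:w(S)=0\ \ \forall S\in\mathcal F\}.$$

A family $\mathcal B$ is *balanced* if it is empty or if $\sum_{S\in\mathcal B}\lambda_Se_S=e_N$ for some positive weights. By Stiemke's theorem of the alternative,

$$\mathcal B\text{ is balanced}\iff\text{every }w\in W\text{ with }w(S)\le0\ \ \forall S\in\mathcal B\text{ lies in }\mathcal B^\perp.\tag{1}$$

A family is *bounding* if every nonzero $w\in W$ is positive on one of its members. The class $G(\mathcal T)$ consists of the games with

$$\emptyset\ne C(\Gamma)=\{x:x(T)\le c(T)\ \ \forall T\in\mathcal T;\ x(N)=c(N)\}.$$

Since cores are bounded, we assume throughout that $\mathcal T$ is bounding.

We use the criterion of Kohlberg [1971] and Sobolev [1975] in the following form. Define

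$$\mu_{\mathcal F}(w,x)=\min\{e(S,x):S\in\mathcal F,\ w(S)>0\}.$$

**Lemma 2.1.** *If $\mathcal F$ is bounding, the prenucleolus of $\Gamma^{\mathcal F}$ is a single point. It is the only preimputation $x$ with $\mu_{\mathcal F}(w,x)=\mu_{\mathcal F}(-w,x)$ for all nonzero $w\in W$.*

*Proof.* A lexicographic maximizer exists, because the preimputations whose excesses on $\mathcal F$ are at least a given constant form a compact set. If $\mu_{\mathcal F}(w,x)>\mu_{\mathcal F}(-w,x)$, a small move from $x$ in direction $w$ raises the smallest of the excesses that it changes, so $x$ is not a maximizer. If the two numbers are equal, the move to $x+w$ lowers the smallest of the excesses that it changes, so $x+w$ is strictly worse than $x$. ■

If $\Gamma\in G(\mathcal T)$ and $\mathcal F\supseteq\mathcal T$, this point has nonnegative excesses on $\mathcal F$, since core points do. It therefore lies in the core, and is the nucleolus of $\Gamma^{\mathcal F}$ for either choice of $X_0$.

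**Definition 2.2.** *For a balanced $\mathcal B\subseteq\mathcal T$, let*

$$Q_{\mathcal B}=\{w\in\mathcal B^\perp:w(T)\le1\ \ \forall T\in\mathcal T\},\qquad\gamma_{\mathcal B}(S)=\max_{w\in Q_{\mathcal B}}w(S).$$

*A coalition $S$ is **$\mathcal B$-critical** if $0<\gamma_{\mathcal B}(S)<1$, and **critical** if this holds for some balanced $\mathcal B\subseteq\mathcal T$. The family $\mathcal T$ is **tame** if no coalition is critical, and **wild** otherwise.*

The polytope $Q_{\mathcal B}$ is a neighbourhood of $0$ in $\mathcal B^\perp$. Hence $\gamma_{\mathcal B}(S)>0$ if and only if $e_S\notin\langle\mathcal B\rangle$.

If $\mathcal B$ is balanced and $\mathcal B^\perp$ is a line $\mathbb Rw$, we call $w$ an *axis* of $\mathcal T$. Put $p=\max_{T\in\mathcal T}w(T)$ and $q=-\min_{T\in\mathcal T}w(T)$. Then $Q_{\mathcal B}=\{tw:-1/q\le t\le1/p\}$, and

$$S\text{ is }\mathcal B\text{-critical}\iff 0<w(S)<p\ \text{ or }\ -q<w(S)<0.\tag{2}$$

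**Theorem 2.3.** *Let $\mathcal T$ be a bounding family.*

(a) *Every c-set for $G(\mathcal T)$ contains $\mathcal T$ and all critical coalitions.*

(b) *$\mathcal T$ is a c-set for $G(\mathcal T)$ if and only if all critical coalitions belong to $\mathcal T$.*

(c) *Games in $G(\mathcal T)$ with equal cores always have equal nucleoli if and only if $\mathcal T$ is tame.*

The proof rests on two lemmas. The first bounds excesses from below.

**Lemma 2.4.** *Let $\Gamma\in G(\mathcal T)$, and let $\nu$ be the prenucleolus of $\Gamma^{\mathcal T}$. For a nonzero $w\in W$ put*

$$\alpha=\mu_{\mathcal T}(w,\nu),\qquad\mathcal B(w)=\{T\in\mathcal T:e(T,\nu)<\alpha\}.$$

*Then $\mathcal B(w)=\mathcal B(-w)$ is balanced and $w\in\mathcal B(w)^\perp$. In any game with the same core as $\Gamma$, each coalition $S$ has excess at least $\alpha\,\gamma_{\mathcal B(w)}(S)$ at $\nu$.*

*Proof.* By Lemma 2.1, $\alpha=\mu_{\mathcal T}(-w,\nu)$, which gives $\mathcal B(w)=\mathcal B(-w)$ and $w\in\mathcal B(w)^\perp$. If $u\in W$ were nonpositive on $\mathcal B(w)$ and negative on one member, we would have $\mu_{\mathcal T}(-u,\nu)<\alpha\le\mu_{\mathcal T}(u,\nu)$. So $\mathcal B(w)$ is balanced by (1). Finally, the points of $\nu+\alpha Q_{\mathcal B(w)}$ satisfy all constraints of $\mathcal T$. They lie in the core, and hence satisfy the constraint of $S$. ■

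The second lemma supplies the games for all our lower bounds. Fix a balanced $\mathcal B\subseteq\mathcal T$. We may add to $\mathcal B$ every $T\in\mathcal T$ with $e_T\in\langle\mathcal B\rangle$. This leaves $Q_{\mathcal B}$ unchanged and, by (1), keeps $\mathcal B$ balanced. For $0\le\delta\le1$ define

$$P_\delta=\{x\in W:x(T)\le\delta\ \ \forall T\in\mathcal B;\ \ x(T)\le1\ \ \forall T\in\mathcal T\setminus\mathcal B\},\qquad h_\delta(S)=\max_{x\in P_\delta}x(S).$$

Let $\Gamma_\delta=(N;c_\delta)$, where

$$c_\delta(S)=\begin{cases}h_\delta(S)&\text{if }e_S\in\langle\mathcal B\rangle,\\ \max\{1,h_\delta(S)\}&\text{otherwise.}\end{cases}$$

**Lemma 2.5.**

(i) *Every game $c'$ with $h_\delta\le c'\le c_\delta$ has core $P_\delta$ and belongs to $G(\mathcal T)$.*

(ii) *$\Gamma_\delta$ is subadditive and its nucleolus is $0$.*

(iii) *Let $\delta>0$ be sufficiently small, and let $S$ be $\mathcal B$-critical. Then $c_\delta(S)=1$. Lowering this one value to $1-\delta$ gives a subadditive game in $G(\mathcal T)$, with core $P_\delta$, whose nucleolus is not $0$.*

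*Proof.* (i) Since $c'\ge h_\delta$, the core contains $P_\delta$. Since $c'\le\delta$ on $\mathcal B$ and $c'\le1$ on $\mathcal T$, the constraints of $\mathcal T$ define a subset of $P_\delta$.

(ii) The function $c_\delta$ is the maximum of two subadditive functions, namely $h_\delta$ and the indicator of $e_S\notin\langle\mathcal B\rangle$. Since $\delta(e_i-e_j)\in P_\delta$ for all $i,j$, every coalition has $h_\delta\ge\delta$. Thus $c_\delta=\delta$ on $\mathcal B$ and $c_\delta=1$ on $\mathcal T\setminus\mathcal B$.

If $w\in W\setminus\mathcal B^\perp$, then by (1) some member of $\mathcal B$ has $w(T)>0$, so $\mu_{\mathcal P}(w,0)=\delta$. If $0\ne w\in\mathcal B^\perp$, every coalition with $w(S)>0$ costs at least $1$, and one of them is in $\mathcal T$. So $\mu_{\mathcal P}(w,0)=1$. In both cases $-w$ gives the same value, and Lemma 2.1 applies.

(iii) As $\delta$ decreases to $0$, the polytopes $P_\delta$ decrease to $P_0$, which equals $Q_{\mathcal B}$ by (1). Hence, for small $\delta$, every $\mathcal B$-critical $S$ has $h_\delta(S)\le1-\delta$. So $c_\delta(S)=1$, and (i) applies to the modified game.

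For subadditivity we need only check that $c_\delta(S\cup R)\le1-\delta+c_\delta(R)$ for a coalition $R$ disjoint from $S$. The right side is at least $h_\delta(S)+h_\delta(R)\ge h_\delta(S\cup R)$. It is also at least $1$, because $c_\delta(R)\ge\delta$.

Finally, take $w\in\mathcal B^\perp$ with $w(S)>0$. In the modified game $\mu_{\mathcal P}(w,0)=1-\delta$, whereas $\mu_{\mathcal P}(-w,0)=1$. ■

*Proof of Theorem 2.3.* (a) Suppose that two games in $G(\mathcal T)$ differ only in that the second has a smaller cost at $S$. Suppose also that both cores contain $0$, and that $0$ is the nucleolus of the first game only. Let $\mathcal F$ be a c-set for the first game with $S\notin\mathcal F$. The set $X_0$ of the second game contains $0$ and is contained in that of the first. So the second game, restricted to $\mathcal F$, also has nucleolus $0$, and $\mathcal F$ is not a c-set for it.

For a critical $S$, Lemma 2.5 gives such a pair. For $S\in\mathcal T$, take $\Gamma_\delta$ with $\mathcal B=\emptyset$ and lower the cost of $S$ from $1$ to $1/2$. The new core contains $0$ and is still represented by $\mathcal T$. If $w\in W$ and $w(S)>0$, then $\mu_{\mathcal P}(w,0)=1/2$ and $\mu_{\mathcal P}(-w,0)=1$.

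(b) Necessity follows from (a). For sufficiency use the notation of Lemma 2.4. If $S\notin\mathcal T$ and $w(S)>0$, then $\gamma_{\mathcal B(w)}(S)>0$. As $S$ is not critical, $\gamma_{\mathcal B(w)}(S)\ge1$, and so $e(S,\nu)\ge\alpha$. Hence $\mu_{\mathcal P}(w,\nu)=\mu_{\mathcal T}(w,\nu)$ for every $w\neq0$. By Lemma 2.1, $\nu$ is the nucleolus of $\Gamma$.

(c) Necessity follows from Lemma 2.5. Let $\mathcal T$ be tame, and put $\hat c(S)=\max\{x(S):x\in C(\Gamma)\}$. This game has the same core as $\Gamma$ and depends only on that core. By Lemma 2.4, every coalition with $w(S)>0$ has excess at least $\alpha$ at $\nu$ in $\hat c$. Since $\hat c\le c$, some member of $\mathcal T$ attains $\alpha$. Thus $\nu$ is the nucleolus of $\hat c$ as well as of $\Gamma$. ■

**Remark 2.6.** *A bounding subfamily of a tame family is tame, because deleting members can only enlarge the polytopes $Q_{\mathcal B}$.*

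## 3. The gap theorem

**Definition 3.1.** *A family is **boxed** if it contains $\{i\}$ and $N\setminus i$ for every $i\in N$.*

**Theorem 3.2.** *Let $\mathcal T$ be a boxed family on $n\ge4$ players.*

(A) *If $\mathcal T$ is tame, it is the smallest c-set for $G(\mathcal T)$, and $|\mathcal T|<(n^3+5n)/6$. On $G(\mathcal T)$ the nucleolus is a function of the core.*

(B) *If $\mathcal T$ is wild, the following hold.*

1. *There are monotone subadditive games in $G(\mathcal T)$, all with the same core, for which every common c-set has at least $\beta_n$ members. A deterministic algorithm that is given this core and finds the nucleolus of these games must query at least $\beta_n$ costs on one of them. A randomized algorithm with error probability at most $1/3$ needs at least $\beta_n/3$ queries in expectation.*

2. *There is a game in $G(\mathcal T)$ whose core is a segment of length $D>0$, and there are at least $\beta_n/8$ coalitions with the following property. Changing the cost of that coalition alone moves the nucleolus by at least $D/6$, while the game keeps its core and stays in $G(\mathcal T)$.*

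In case (A) the nucleolus can be computed in strongly polynomial time, by Theorem 4.8 of GGZ. In case (B), part 2 shows that a deterministic algorithm needs $\beta_n/8$ queries even to locate it within a distance less than $D/12$.

We first show that for boxed families it is enough to look at axes.

**Lemma 3.3.** *Let $\mathcal T$ be boxed.*

(i) *If $S$ is $\mathcal B$-critical, there is an $I\subseteq N$ such that, for $\mathcal B'=\mathcal B\cup\{\{i\},N\setminus i:i\in I\}$, the space $\mathcal B'^\perp$ is a line and $S$ is $\mathcal B'$-critical.*

(ii) *$\mathcal T$ is tame if and only if every axis, scaled so that $\max_i|w_i|=1$, has $w\in\{0,\pm1\}^N$ and $p=q=1$.*

*Proof.* (i) Every such $\mathcal B'$ is a union of balanced families, and hence balanced. Choose $I$ maximal subject to $e_S\notin\langle\mathcal B'\rangle$. Then $0<\gamma_{\mathcal B'}(S)\le\gamma_{\mathcal B}(S)<1$.

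Take $u\in\mathcal B'^\perp$ with $u(S)\ne0$. If $\dim\mathcal B'^\perp\ge2$, there is a nonzero $v\in\mathcal B'^\perp$ with $v(S)=0$. Let $v_i\ne0$. The vector $u-(u_i/v_i)v$ vanishes at $i$ but not on $S$. So $i$ could be added to $I$, a contradiction.

(ii) Since $\mathcal T$ is boxed, $p,q\ge1$. If $0<|w_i|<1$, then $\{i\}$ is critical by (2). Both $1$ and $-1$ are values of $w$ on coalitions, so $p>1$ or $q>1$ also gives a critical coalition. Conversely, under the stated condition no coalition satisfies (2), and $\mathcal T$ is tame by (i). ■

To count critical coalitions we use the intersection theorem of Katona [1964]. Let $r\ge t$, and consider a family of subsets of an $r$-set in which any two members share at least $t$ elements. The theorem says that it has at most $K(r,t)$ members, where

$$K(r,t)=\sum_{i\ge(r+t)/2}\binom ri\ \ \text{ for }r+t\text{ even},\qquad K(r,t)=2K(r-1,t)\ \ \text{ for }r+t\text{ odd}.$$

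The application to sums of random signs in the next lemma is known; see Dzindzalieta, Juškevičius and Šileikis [2012]. Put $\varphi_j=4^{-j}\binom{2j}{j}$. This sequence decreases, and $\beta_n=2^n\varphi_k\,k/(k+1)$.

**Lemma 3.4.** *Let $Z=\sum_{i=1}^r\varepsilon_ib_i$, where $|b_i|\le1$ and the $\varepsilon_i$ are independent uniform signs. Then*

$$\Pr(|Z|\le1)\ge\varphi_{\lfloor r/2\rfloor}\quad(r\ge2),\qquad\Pr(|Z|\le2)\ge2\varphi_{\lceil r/2\rceil}\quad(r\ge3).$$

*Proof.* We may assume that all $b_i\ge0$. If two sign vectors have positive parts $A,A'$ and values $Z,Z'$, then $Z+Z'\le2|A\cap A'|$. Thus the positive parts of the vectors with $Z>t-1$ pairwise share at least $t$ elements. By symmetry, $\Pr(|Z|\le t-1)\ge1-2^{1-r}K(r,t)$. For $t=2$ and $t=3$ these are the stated bounds. ■

**Lemma 3.5.** *Let $\mathcal T$ be boxed and wild. There is a balanced $\mathcal B\subseteq\mathcal T$ with $\mathcal B^\perp=\mathbb Rw$ and $p\ge q$ such that:*

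(i) *at least $\beta_n$ coalitions are $\mathcal B$-critical;*

(ii) *at least $\beta_n/8$ coalitions satisfy $0<w(S)\le q/2$ or $w(S)=q\le p/2$.*

*Proof.* Take an axis that violates the condition of Lemma 3.3(ii), with $\max_i|w_i|=1$. Choose its sign so that $p\ge q\ge1$.

*Case 1. $w\in\{0,\pm1\}^N$.* Then $p$ and $q$ are integers and $p\ge2$. Every coalition with $w(S)=1$ is critical and satisfies the condition in (ii). If $w$ has $2j$ nonzero entries, the number of these coalitions is

$$2^{n-2j}\binom{2j}{j+1}=2^n\varphi_j\frac{j}{j+1}.$$

Passing from $j$ to $j+1$ multiplies this by $(2j^2+3j+1)/(2j^2+4j)\le1$. Since $j\le k$, the number is at least $\beta_n$.

*Case 2. $0<|w_j|<1$ for some $j$.* Let $J\subset N$ have $d=|w(J)|>0$. For $A\subseteq N\setminus J$, the numbers $w(A)$ and $w(A\cup J)$ are $(Z\pm d)/2$, where

$$Z=w(A)-w\big((N\setminus J)\setminus A\big).$$

For a uniformly random $A$, this $Z$ is as in Lemma 3.4 with $r=n-|J|$. Consider whichever of the two numbers is nearer to zero, unless it is zero, in which case consider the other. Its modulus is either $\big||Z|-d\big|/2>0$ or $d$. Different sets $A$ give different coalitions.

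First take $J=\{j\}$, so that $d<1$. If $|Z|\le2$, the modulus lies in $(0,1)$, and the coalition is critical by (2). By Lemma 3.4 this yields at least $2^{n-1}\cdot2\varphi_k>\beta_n$ critical coalitions.

Next choose $J$ with $|J|\le2$ and $0<d\le1/2$. If some nonzero entry of $w$ has modulus at most $1/2$, take that player. Otherwise all nonzero moduli lie in $(1/2,1]$. They are not all equal and both signs occur, so we can take two players with entries of opposite signs and different moduli. Now $|Z|\le1$ gives a modulus in $(0,1/2]$. Hence at least $2^{n-2}\varphi_k$ coalitions have $0<|w(S)|\le1/2$. By complementation, half of all such coalitions have $w(S)>0$. ■

*Proof of Theorem 3.2.* (A) By Theorem 2.3, only the bound on $|\mathcal T|$ needs proof. Suppose that there are four players, say $1,2,3,4$, such that every pair $\{i,j\}$ of them is the trace on $\{1,2,3,4\}$ of some $T_{ij}\in\mathcal T$. Let

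$$\mathcal B=\{T_{12},T_{23},T_{34},T_{14}\}\cup\{\{i\},N\setminus i:i>4\}.$$

A vector $w\in W$ that is nonpositive on $\mathcal B$ vanishes at every $i>4$. Its values on the four sets $T_{ij}$ in $\mathcal B$ then sum to $2w(N)=0$, so they all vanish. Hence $\mathcal B$ is balanced, and $w=(1,-1,1,-1,0,\dots,0)$ is an axis. But $w(T_{13})=2$, so $\mathcal T$ is wild.

Therefore $\mathcal T\cup\{\emptyset,N\}$ does not have all sixteen traces on any set of four players. By the lemma of Sauer [1972] and Shelah [1972], such a family has at most $\sum_{i\le3}\binom ni=(n^3+5n+6)/6$ members.

(B1) Take $\mathcal B$ from Lemma 3.5. Lemma 2.5 gives a game $\Gamma_\delta$ and at least $\beta_n$ modified games, all subadditive and with the same core. Each modified game differs from $\Gamma_\delta$ at its own single coalition and has a different nucleolus. Adding $K|S|$ to the cost of every set $S$, for one large $K$, makes all these games monotone and preserves the other properties.

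As in Theorem 2.3(a), a common c-set contains every modified coalition. A deterministic algorithm run on $\Gamma_\delta$ must query each of them, since otherwise it gives the same answer on the corresponding modified game. A randomized algorithm outputs the nucleolus of $\Gamma_\delta$ with probability at least $2/3$ on $\Gamma_\delta$, and at most $1/3$ on a modified game. So on $\Gamma_\delta$ it queries each modified coalition with probability at least $1/3$.

(B2) Use the same $\mathcal B$ with $\delta=0$. The core of $\Gamma_0$ is $\{tw:-1/q\le t\le1/p\}$, and its nucleolus is $0$. Let $S$ be as in Lemma 3.5(ii), put $\sigma=w(S)$, and lower the cost of $S$ from $1$ to $h_0(S)=\sigma/p$. By Lemma 2.5(i), the new game is in $G(\mathcal T)$ and has the same core. Let $tw$ be its nucleolus. Then

$$\mu_{\mathcal P}(-w,tw)=\mu_{\mathcal P}(w,tw)\le\sigma/p-\sigma t.$$

A coalition with $w(R)=-r<0$ has excess $\max\{1,r/q\}+rt$. For $t\ge0$ this is at least $1$, which contradicts the last display. So $t<0$, and the excess is at least $\max\{1,r/q\}(1+qt)\ge1+qt$. Hence $1+qt\le\sigma/p-\sigma t$. As a fraction of $D$, the displacement is

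$$\frac{|t|}{1/p+1/q}\ \ge\ \frac{q}{q+\sigma}\cdot\frac{p-\sigma}{p+q}.$$

If $\sigma\le q/2$, the right side is at least $\frac23\cdot\frac14$, because $p\ge q$. If $\sigma=q\le p/2$, it is at least $\frac12\cdot\frac13$. ■

## 4. Size and recognition of tame families

In this section $\mathcal T$ need not be boxed. Tame families can then be exponentially large, but they contain at most about half of all coalitions.

**Proposition 4.1.** *A tame family has at most $2^{n-1}-1+\binom n2$ members. If it is closed under complementation, it has at most $n(n-1)$ members.*

*Proof.* Let $\mathcal K$ consist of the members of $\mathcal T$ whose complements are also in $\mathcal T$. Modulo $e_N$, their characteristic vectors are distinct and nonzero. Let $R_1,\dots,R_r\in\mathcal K$ give a basis of their span modulo $e_N$, and suppose that $R\in\mathcal K$ has coefficient $t\ne0$ on $R_1$.

The family $\mathcal B=\{R_i,N\setminus R_i:i\ge2\}$ is balanced, and $\langle\mathcal B\rangle$ contains neither $e_R$ nor $e_{R_1}$. Every $w\in Q_{\mathcal B}$ satisfies $w(R)=t\,w(R_1)$, $|w(R)|\le1$ and $|w(R_1)|\le1$. Thus $R$ is critical if $|t|<1$, and $R_1$ is critical if $|t|>1$.

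It follows that all coordinates, with respect to every such basis, are $0$ or $\pm1$. All changes of basis then have determinant $\pm1$, so the coordinate matrix is totally unimodular. By Heller [1957], a totally unimodular matrix with $r$ rows has at most $r(r+1)$ distinct nonzero columns. Hence $|\mathcal K|\le n(n-1)$. Since there are $2^{n-1}-1$ complementary pairs of coalitions, both bounds follow. ■

GGZ ask how one can verify that a family is a c-set for a class of games. Unless P = NP, the criterion of Theorem 2.3 cannot be replaced by one that is checkable in polynomial time. The proof below is in the spirit of the hardness of degeneracy testing, due to Chandrasekaran, Kabadi and Murty [1982].

**Theorem 4.2.** *Given a list of the members of a bounding family $\mathcal T$, it is coNP-complete to decide whether $\mathcal T$ is a c-set for $G(\mathcal T)$. The same holds for deciding whether $\mathcal T$ is tame.*

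*Proof.* A negative answer is certified by a pair $(\mathcal B,S)$, which can be checked by linear programming. For hardness we use the NP-complete problem PARTITION (Karp [1972]). We are given positive integers $a_1,\dots,a_r<2^{L+1}$, which we may assume are not all equal, and ask whether they split into two parts with equal sums.

We build a system of equations, each stating that a sum of distinct variables equals $1$. The players are the equations. Each variable defines the coalition of the equations in which it occurs, and $\mathcal T$ consists of these coalitions.

For a variable $y$ and an integer $d\ge2$, a *$d$-step* adds $d+1$ variables and $d+1$ equations:

$$y+u_1+\dots+u_d=1,\qquad u_i+v=1\quad(i=1,\dots,d).$$

These determine the new variables, and the *output* is $u_1=(1-y)/d$. If $0\le y<1$, all the new variables lie in $(0,1)$.

Start with three variables whose pairwise sums are $1$, and call one of them $g$, so that $g=1/2$. For each $j$ add variables $z_j,\bar z_j$ with $z_j+\bar z_j+g=1$. Let $E$ be one more than the total number of ones in the binary expansions of the $a_j$.

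For each term $2^l$ in the expansion of $a_j$, apply to $z_j$, in succession, $l$ steps with $d=2$, then $L-l$ steps with $d=4$, and finally one step with $d=E$. The last output is a constant plus $(-1)^{L+1}2^lz_j/(4^LE)$. Do the same with $\bar z_j$. Finally add a variable $s$ and two equations. One says that $s$ and all the last outputs obtained from the $z_j$ sum to $1$. The other says the same for the $\bar z_j$. The construction has polynomial size.

The constants in the last two equations agree. Hence the solutions are parametrized by the vectors $z$ with

$$\sum_ja_jz_j=\frac14\sum_ja_j.\tag{3}$$

A solution is nonnegative exactly when $z\in[0,1/2]^r$. In that case all variables other than the $z_j$ and $\bar z_j$ are positive, including $s$, because there are $E-1$ last outputs in each sum and each is at most $1/E$.

There are $n+r-1$ variables and the solution set has dimension $r-1$, so the matrix has rank $n$. The choice $z_j=1/4$ gives a positive solution. A nonzero vector in the kernel of the matrix changes at least two of the $z_j$, so it has at least four nonzero entries. The columns are therefore distinct and nonzero, and none of them meets all of the first three equations. Thus $\mathcal T$ is a bounding family of $n+r-1$ coalitions.

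The nonempty balanced subfamilies $\mathcal B$ are the supports of the nonnegative solutions. Suppose that exactly $m$ of the $z_j$ lie in $\{0,1/2\}$, so that $|\mathcal B|=n+r-1-m$. The solutions that vanish outside $\mathcal B$ form an affine space of dimension $r-1-m$ if $m<r$, and of dimension $0$ if $m=r$. So $\mathcal B$ has rank $n$ if $m<r$, and rank $n-1$ if $m=r$. By (3), the case $m=r$ occurs exactly when an equal partition exists.

If there is no equal partition, then $\mathcal B^\perp=\{0\}$ for every nonempty balanced $\mathcal B$. Moreover, no coalition is $\emptyset$-critical, since $e_i-e_j\in Q_\emptyset$ for all $i,j$. So $\mathcal T$ is tame, and is a c-set.

Suppose that there is an equal partition, and let $\mathcal B^\perp=\mathbb Rw$ for the corresponding $\mathcal B$. Let $y_j\in\{z_j,\bar z_j\}$ be the variable that vanishes, and $T_j$ its coalition. Put $\varepsilon_j=1$ if $y_j=z_j$, and $\varepsilon_j=-1$ otherwise. Every solution of the system satisfies $\sum_jw(T_j)y_j=w(N)=0$. By (3), the vector $y$ ranges over the whole hyperplane $\sum_j\varepsilon_ja_jy_j=0$. After scaling, therefore, $w(T_j)=\varepsilon_ja_j$.

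There are $i,j$ with $\varepsilon_i\ne\varepsilon_j$ and $a_i<a_j$. Then $w(N\setminus T_i)$ has the sign of $w(T_j)$ and a smaller modulus, so $N\setminus T_i$ is critical by (2). It is not in $\mathcal T$, because every nonempty balanced subfamily has at least $n-1>2$ members. So $\mathcal T$ is wild, and is not a c-set. ■

The families in this reduction are not boxed. We leave the complexity of the boxed case open.

## 5. Examples

### 5.1. Trees

For a tree $H$ on $N$, let $\mathcal L_H$ consist of the coalitions whose complements are connected in $H$. Granot and Huberman [1984] proved that $\mathcal L_H$ represents the core of a minimum cost spanning tree game whose optimal tree consists of $H$ and one edge to the supplier. Part (a) below is a combinatorial counterpart of their results on the kernel, and of those of Potters and Reijnierse [1995].

**Proposition 5.1.** (a) *$\mathcal L_H$ is tame.*

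(b) *The boxed family obtained by adding the singletons to $\mathcal L_H$ is tame if and only if $H$ has at most three leaves.*

*Proof.* (a) Let $\mathcal B\subseteq\mathcal L_H$ be balanced, and let $\mathcal C$ consist of the complements of its members. With the balancing weights, $\mathcal C$ covers all players equally. So if some member of $\mathcal C$ contains $j$ but not $i$, another contains $i$ but not $j$. Call an edge of $H$ *cut* if some member of $\mathcal C$ contains exactly one of its ends.

We claim that $e_A\in\langle\mathcal B\rangle$ whenever $A$ is one of the two sides of a cut edge $ij$. Let $i\in A$, and take $C\in\mathcal C$ containing $i$ but not $j$. Then $C\subseteq A$, and $A\setminus C$ is a disjoint union of smaller sides of cut edges. The claim follows by induction on $|A|$.

Deleting all cut edges splits $H$ into cells. The complement of a cell is a disjoint union of sides of cut edges, so the vector of each cell lies in $\langle\mathcal B\rangle$. Also, each member of $\mathcal B$ is a union of cells. If $e_S\notin\langle\mathcal B\rangle$, some cell contains players $i\in S$ and $j\notin S$. Then $e_i-e_j\in Q_{\mathcal B}$, and $\gamma_{\mathcal B}(S)\ge1$.

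(b) If $H$ has four leaves, every pair of them belongs to $\mathcal L_H$. The family is then wild, by the proof of Theorem 3.2(A).

Now let $H$ have at most three leaves. Let $w$ be an axis with balanced family $\mathcal B$, and let $M$ be the support of $w$. By Lemma 3.3(ii), it suffices to show that $|M|=2$. Suppose that $|M|\ge3$. Any two players $i,j\in M$ are then separated by a member of $\mathcal B$, since otherwise $e_i-e_j\in\mathcal B^\perp$. The singletons in $\mathcal B$ lie outside $M$, so the other members cover the players of $M$ equally. Hence, for all distinct $i,j\in M$, some connected set $C$ with $w(C)=0$ contains $i$ but not $j$.

If $|M|=3$, this is impossible, as $w$ is nonzero on every nonempty proper subset of $M$. If $|M|\ge4$, write $H$ as a union of at most three paths leaving a common vertex. One of them contains two players of $M$. Let $i$ be the last player of $M$ on it, and $j$ the previous one. Then $C\cap M=\{i\}$, so $w(C)\ne0$, a contradiction. ■

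Let $H$ consist of $\ell$ legs of nearly equal length leaving a common vertex.

- For $\ell=3$, part (b) gives a tame boxed family with at least $n^3/27$ members. So the cubic order in Theorem 3.2(A) is best possible.
- For fixed $\ell\ge4$, the smallest c-set for $G(\mathcal L_H)$ is $\mathcal L_H$, which has $\Theta(n^\ell)$ members. So the gap can fail if the singletons are not required.
- For a star, $|\mathcal L_H|=2^{n-1}+n-2$. So the first bound in Proposition 4.1 is sharp up to $O(n^2)$.

The second bound in Proposition 4.1 is attained by the $n(n-1)$ arcs of a cycle on $N$. To see that this boxed family is tame, put $f_i=w_1+\dots+w_i$, with indices modulo $n$. The value of $w$ on an arc is a difference $f_j-f_i$. Thus $\mathcal B^\perp$ is defined by equalities among the $f_i$, and on an axis $f$ takes only two values. Lemma 3.3(ii) now applies.

### 5.2. Graphs

For a graph $H$ on $N$, let $\mathcal T_H$ consist of its edges, the singletons and their complements.

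**Proposition 5.2.** *$\mathcal T_H$ is wild if and only if $H$ has an even cycle with a chord whose ends are at even distance along the cycle.*

*Proof.* Given such a cycle, let $\mathcal B$ consist of its edges, together with $\{i\}$ and $N\setminus i$ for each $i$ off the cycle. As in the proof of Theorem 3.2(A), $\mathcal B$ is balanced. Its axis alternates between $1$ and $-1$ along the cycle, and has value $\pm2$ on the chord. So $\mathcal T_H$ is wild.

Conversely, let $w$ be an axis that violates the condition of Lemma 3.3(ii), with balanced family $\mathcal B$ and support $M$. Then $|M|\ge3$. An edge in $\mathcal B$ either avoids $M$ or joins two players of $M$ with opposite entries. Let $H'$ be the graph on $M$ formed by the edges of the second kind. Each other member of $\mathcal B$ contains $M$ or avoids it. So the balancing weights give all vertices of $H'$ the same weighted degree $\rho$. We have $\rho>0$, since otherwise $\dim\mathcal B^\perp\ge|M|-1\ge2$.

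Each component of $H'$ is bipartite, and its two sides have equal size because the weighted degrees are equal. Its $\pm1$ vector therefore lies in $\mathcal B^\perp$. Hence $H'$ is connected, and $w=\pm1$ on $M$. The violation must then come from an edge $ij$ of $H$ with $w_i=w_j\ne0$.

The graph $H'$ has no cut vertex $v$. Otherwise the total weight of the edges from $v$ to one component of $H'-v$ would lie strictly between $0$ and $\rho$. But it is $\rho$ times the difference between the sizes of the two sides of that component. So $H'$ has a cycle through $i$ and $j$. This cycle is even, and $ij$ is the required chord. ■

In particular, bipartite graphs give tame families. With Remark 2.6, this shows that the c-set for assignment games in GGZ, and the theorem of Núñez [2004], follow from the core representation of Shapley and Shubik [1972] alone.

**Example 5.3.** Let $n\ge5$. Let $H$ be complete on $\{1,\dots,5\}$, and join each other player to $1$, $2$ and $3$. Then $|\mathcal T_H|=5n-5$, yet the only c-set for $G(\mathcal T_H)$ is the family of all coalitions.

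Indeed, every coalition $S$ meets some clique of size four in an odd number of players. If $S$ splits $\{1,\dots,5\}$, such a clique lies inside this set. Otherwise some $\{1,2,3,i\}$ will do. A four-cycle in the clique gives an axis with $p=q=2$ and $w(S)=\pm1$, so $S$ is critical.

We conclude by showing that $\beta_n$ is best possible up to an additive $2n+1$, and that the constant $1/6$ cannot be increased. For $n=4$, the class below contains the games in Example 2.7 of GGZ.

**Theorem 5.4.** *Let $H$ consist of the cycle $1,2,\dots,2k$ and the chord $\{1,3\}$, with an isolated player $n$ if $n$ is odd. Then $\mathcal T=\mathcal T_H$ is wild, and the smallest c-set for $G(\mathcal T)$ has exactly $\beta_n+2n+1$ members. If two games in $G(\mathcal T)$ have the same core, the distance between their nucleoli is at most one sixth of its diameter.*

*Proof.* Let $w$ alternate between $1$ and $-1$ on the cycle, with $w_1=1$, and let it vanish at the isolated player. This is an axis with $p=2$ and $q=1$. Put

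$$\mathcal F=\mathcal T\cup\{S:w(S)=1\}.$$

The family $\mathcal T$ has $2n+2k+1$ members, and $2k$ of them have $w(T)=1$. So $|\mathcal F|=\beta_n+2n+1$. By Theorem 2.3(a), every c-set for $G(\mathcal T)$ contains $\mathcal F$.

*Step 1. If a coalition is $\mathcal B$-critical, then $\mathcal B^\perp=\mathbb Rw$.* Extend $\mathcal B$ to $\mathcal B'$ as in Lemma 3.3(i). The graph $H$ has only one even cycle, so the proof of Proposition 5.2 gives $\mathcal B'^\perp=\mathbb Rw$. Thus either $I$ is empty, or $n$ is odd and $I=\{n\}$. In the latter case $\dim\mathcal B^\perp\le2$, so $\mathcal B$ is nonempty and covers player $n$. The only member of $\mathcal T$ that contains $n$ and on which $w$ vanishes is $\{n\}$. Hence $\{n\}\in\mathcal B$ and $\mathcal B^\perp=\mathcal B'^\perp$.

*Step 2. The direction $w$.* Let $x$ be the nucleolus of a game in $G(\mathcal T)$. Let the line $x+\mathbb Rw$ meet the core in the segment from $x-aw$ to $x+bw$.

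A coalition with $w(S)>0$ has excess at least $w(S)\,b$ at $x$. Equality holds for some member of $\mathcal T$ that is tight at $x+bw$, and this member has $w(T)\in\{1,2\}$. Therefore

$$b\le\mu_{\mathcal P}(w,x)=\mu_{\mathcal F}(w,x)\le2b.$$

In the same way, since $q=1$, we get $\mu_{\mathcal P}(-w,x)=\mu_{\mathcal F}(-w,x)=a$. By Lemma 2.1, $b\le a\le2b$. So $x$ lies between one half and two thirds of the way along the segment.

*Step 3. The other directions.* Let $\Gamma=(N;c)\in G(\mathcal T)$, and let $\nu$ and $\mathcal B(\cdot)$ be as in Lemma 2.4. Let $\hat c$ be the game defined in the proof of Theorem 2.3(c); it also belongs to $G(\mathcal T)$. We show that the nucleoli of $c$ and $\hat c$ lie on the line $\nu+\mathbb Rw$, and that $\mathcal F$ is a c-set for $\Gamma$.

For $u\in W\setminus\mathbb Rw$ we have $u\in\mathcal B(u)^\perp$, so by Step 1 no coalition is $\mathcal B(u)$-critical. If $\mathcal B(w)^\perp\ne\mathbb Rw$, the same is true for $u\in\mathbb Rw\setminus\{0\}$. The proof of Theorem 2.3 then shows that $\nu$ is the nucleolus of both games, and that $\mu_{\mathcal P}$, $\mu_{\mathcal F}$ and $\mu_{\mathcal T}$ agree at $\nu$. Both claims follow.

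Suppose therefore that $\mathcal B(w)^\perp=\mathbb Rw$. Let $c'$ be $c$ or $\hat c$, and let primes denote quantities computed in $c'$. Along the line $\nu+tw$, the function $\mu'_{\mathcal P}(w,\cdot)$ decreases and $\mu'_{\mathcal P}(-w,\cdot)$ increases. Let $x$ be the point where they are equal. It maximizes, on this line, the least excess of the coalitions with $w(S)\ne0$.

Take $u\in W\setminus\mathbb Rw$, and put $\eta=\mu_{\mathcal T}(u,\nu)$. By (1), $u$ is positive on some member of $\mathcal B(w)$. So $\eta$ is attained by a member of $\mathcal B(w)$, whose excess is the same at $x$ as at $\nu$. Since $c'\le c$, this gives $\mu'_{\mathcal T}(u,x)\le\eta$.

It also gives $\mathcal B(u)\subseteq\mathcal B(w)$, so both $u$ and $w$ lie in $\mathcal B(u)^\perp$. By Lemma 2.4, $e'(S,\nu)\ge\eta$ whenever $u(S)\ne0$ or $w(S)\ne0$. These inequalities remain true at $x$. If $w(S)=0$ the excess does not change, and if $w(S)\ne0$ they follow from the choice of $x$. Consequently

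$$\mu'_{\mathcal P}(u,x)=\mu'_{\mathcal F}(u,x)=\eta,$$

and the same holds for $-u$, with the same $\eta$. By Lemma 2.1, $x$ is the nucleolus of $c'$. For $c'=c$, the last display and Step 2 show that $x$ is also the nucleolus of $\Gamma^{\mathcal F}$.

Finally, two games with the same core have the same $\hat c$. By Step 3, their nucleoli lie on one line parallel to $w$. By Step 2, they lie in the same sixth of the segment in which this line meets the core. ■
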